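# In-Context Reinforcement Learning without the Distribution Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence model trained to predict a task's optimal action from a logged history performs posterior sampling, provided that it fits perfectly. The finite-sample version of this statement pays for a *distribution ratio* between posterior sampling and the logging algorithm. With $T$ rounds and one-round coverage $C$, this ratio can be $C^T$. We determine what should replace it when the logging probabilities are known. From polynomially many logs of length $T$, and without a simulator, we obtain a learner whose regret is at most $2C$ times the regret of posterior sampling over $T/C$ rounds, up to an arbitrarily small additive term. A $\sqrt T$ regret bound therefore loses only a factor $\sqrt{2C}$. The method carves covering distributions out of the logs and makes $\tilde O(\sqrt{T/C})$ ordinary maximum-likelihood fits. We also prove a matching lower bound for all pretraining procedures. The whole trade-off between regret and the number of tasks is governed by one binomial tail probability.

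## 1 Introduction and related works

In in-context reinforcement learning, a model is pretrained on many tasks and then adapts to a new task by conditioning on its own history. A prominent recipe is the decision-pretrained transformer (DPT) of Lee et al. (2023), which predicts the optimal action from a log of interactions. Its population minimizer is the posterior law of the optimal action. Sampling from it is therefore posterior sampling (PS) under the true prior, even if the logs were collected at random.

With finitely many tasks, the model is accurate only on histories that resemble the logs, while at deployment it reads histories of its own making. Lin et al. (2024) bound the resulting excess regret by roughly $T^2\sqrt{\mathcal R\log|\mathcal F|/n}$. Here $n$ is the number of tasks, $\mathcal F$ is the model class, and $\mathcal R$ is one plus the $\chi^2$-divergence between whole histories of PS and of the logging algorithm. They point out that $\mathcal R$ can be exponential in $T$, and leave open how to avoid it. Even for uniform logs on $C$ actions, $\mathcal R$ reaches $C^T$ when PS acts deterministically.

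Existing remedies change the problem. On the *data side*, algorithm distillation (Laskin et al., 2023) has $\mathcal R=1$, but its logs must come from the algorithm that we want to learn. Wang et al. (2024) add histories generated by the model, which requires further interaction with the tasks. On the *modeling side*, one can estimate the prior (Simchowitz et al., 2021) or a generative model of all potential outcomes (Cai et al., 2024; Zhang et al., 2025) and then condition it on the history. This asks for much more than a predictor of the optimal action. We therefore ask:

> *From fixed logs and a class that only predicts the optimal action, how well can we compete with posterior sampling without exponentially many tasks?*

We answer this question for tasks that restart in each round, which include contextual bandits and episodic MDPs.

One step of our analysis resembles an argument of Mao (2023) for single-task offline RL. There, a model is fitted under a *covering distribution* that may differ from the data distribution. The proof is an induction over non-stationary policies that follow the learned policy for a while and then switch to an optimal one. Each such policy is covered, so the model is accurate along it, so the switch can be postponed. We borrow the notion of a covering distribution, and our induction runs over learning algorithms, with PS in the role of the optimal policy. Mao assumes that the covering distribution is given, whereas we construct a short sequence of them from the logs.

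**Table 1: Guarantees for supervised pretraining.** "poly" is polynomial in $T$, $\log|\mathcal F|$, $1/\varepsilon$ and the logarithm of the number of actions.

| Method | Logs | Tasks | Regret |
|---|---|---|---|
| DPT (Lin et al., 2024) | distribution ratio $\mathcal R$, up to $C^T$ | $\mathcal R\cdot$ poly | $\mathrm{Reg}_T(\mathrm{PS})+\varepsilon$ |
| Distillation (Lin et al., 2024) | generated by PS | poly | $\mathrm{Reg}_T(\mathrm{PS})+\varepsilon$ |
| Ours | one-round coverage $C$ | poly | $2C\,\mathrm{Reg}_{\lfloor T/C\rfloor}(\mathrm{PS})+\varepsilon$ |
| Any method, worst case | uniform on $C$ actions | up to $2^{6T/C}/6$ | $\Omega(C)\,\mathrm{Reg}_T(\mathrm{PS})$ |

We make three contributions. Let $\beta_m=\Pr[\mathrm{Bin}(T,1/C)\ge m]$.

- (Section 3) For every prior, $\tilde O(\sqrt m)$ covering distributions suffice to learn $m$ rounds of PS in total variation.
- (Section 4.2) With $\mathrm{poly}/\beta_m$ tasks, we come within a factor $T/m$ of the regret of PS.
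- (Section 4.3) With at most $1/(4\beta_m)$ tasks, no procedure can guarantee a factor below $T/(16m)$.

## 2 Preliminaries

Appendix A lists the notation. Logarithms are natural unless marked.

**Tasks.** A task $M$ is drawn from an unknown prior $\Lambda$. In each round, a fresh state $x\sim\rho_M$ is shown, an action $a$ is chosen, and an outcome $o\sim P_M(\cdot\mid x,a)$ is observed. The mean reward is $r_M(x,a)\in[0,1]$, and $a^\star_M(x)$ is a fixed maximizer. We know candidate sets $\mathcal A(x)$ that contain $a^\star_M(x)$ for every $M$. Their sizes are at most $K$, where $K\ge2$, and $u(\cdot\mid x)$ is uniform on $\mathcal A(x)$. All laws have densities with respect to measures that do not depend on the task.

**Learners.** A history is $D_t=(x_s,a_s,o_s)_{s\le t}$. A learner is a kernel $\pi(\cdot\mid D,x)$ supported on $\mathcal A(x)$. Its Bayesian regret is
$$\mathrm{Reg}_t(\pi)=\mathbb E^\pi\sum_{s\le t}\big[r_M(x_s,a^\star_M(x_s))-r_M(x_s,a_s)\big].$$
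PS is the learner
$$p^\star(a\mid D,x)=\Pr[a^\star_M(x)=a\mid D,x],$$
with $p^\star=u$ on inputs of zero likelihood. Action probabilities cancel in Bayes' formula. Hence $p^\star$ does not depend on which learner produced $D$, and it remains the posterior when $D$ is cut at a stopping time.

For a fixed $m\le T$, we write $\mathbb P^\pi$ for the law of $(M,D_m)$ and set $\mathrm d(\pi,\pi')=\mathrm{TV}(\mathbb P^\pi,\mathbb P^{\pi'})$.

**Pretraining data.** For each of $n$ independent tasks we receive a log $(x_t,o_t)_{t\le T}$. Given the task and the earlier logged rounds, $x_t\sim\rho_M$ and $o_t\sim Q_t(\cdot\mid x_t)$. An outcome records everything seen in the round, including the moves that were played.

We also receive one labeled query $(x,a^\star_M(x))$ per task, where $x\sim\rho_M$ is independent of the log given $M$. If labels are attached to the logged rounds, as in Lin et al. (2024), the last round can be set aside as the query. Finally, we have a finite class $\mathcal F$ of learners.

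## 3 From supervised error to posterior sampling

In this section we suppose that a model can be fitted on the histories of any learner that we specify. Section 4 obtains these histories from the logs.

### 3.1 Why one fit is not enough

No choice of logging learner makes a single fit safe.

**Proposition 1.** *Let $T$ be even. For every learner on two actions that is used for logging, there are a prior and a class $\{p^\star,f\}$ with $\mathrm{Reg}_T(p^\star)=0$ and $\mathrm{Reg}_T(f)=T/2$, such that $f$ and $p^\star$ agree on all prefixes of all $n$ logs with probability at least $1-n(5/8)^{T/2}$.*

*Proof.* Let the state be uniform on $[2T]$. For $h\in\{0,1\}^{2T}$, consider the task with reward $\mathbf 1\{a=h(x)\}$. Let $E$ be the event that the first $T/2$ actions all agree with $h$.

Draw $h$ uniformly. In each of these rounds the state is new with conditional probability at least $3/4$, and the logged action is then wrong with probability $1/2$. Thus some $h$ has $\Pr[E]\le(5/8)^{T/2}$. Put all prior mass on this task. Let $f$ play $1-h(x)$ on histories of length at least $T/2$ that lie in $E$, and $h(x)$ on all others. $\square$

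Both models have zero training loss, so maximum likelihood may return $f$. The training histories must therefore adapt to what has been learned.

### 3.2 Covering one segment

We cut the first $m$ rounds into segments. Each segment is covered by an estimate of the posterior that is frozen at its start. Set
$$\ell=\big\lceil\sqrt{m/\log K}\,\big\rceil,\qquad \gamma=\frac1{8\ell},\qquad \lambda=1+\log(K/\gamma).$$
Given models $g_1,f_1,g_2,f_2,\dots$, define along any history $\tau_0=0$ and
$$q_k(\cdot\mid x)=(1-\gamma)\,g_k(\cdot\mid D_{\tau_{k-1}},x)+\gamma\,u(\cdot\mid x),$$
$$L_{k,t}=\prod_{s=\tau_{k-1}+1}^{t}\frac{f_k(a_s\mid D_{s-1},x_s)}{q_k(a_s\mid x_s)},$$
$$\tau_k=\min\big\{m,\ \tau_{k-1}+\ell,\ \inf\{t>\tau_{k-1}:L_{k,t}>4\}\big\}.$$
Segment $k$ consists of rounds $\tau_{k-1}+1,\dots,\tau_k$. Each $\tau_k$ is a stopping time that can be computed from the history. We use three non-stationary learners:

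- $\hat\pi_k$ plays $f_i$ in segment $i$ for $i\le k$, and plays $u$ afterwards.
- The *switching learner* $\pi_k$ follows $\hat\pi_k$ through round $\tau_k$ and then plays $p^\star$. In particular, $\pi_0=p^\star$.
- The *covering learner* $c_k$ follows $\hat\pi_{k-1}$ through round $\tau_{k-1}$ and then plays $q_k$.

The covering learner $c_k$ does not involve $f_k$, so $f_k$ can be trained on its histories. For a fresh state $x\sim\rho_M$, write
$$\mathrm{err}(f;\pi,\tau)=\mathbb E^\pi\,\mathrm{TV}\big(f(\cdot\mid D_\tau,x),\,p^\star(\cdot\mid D_\tau,x)\big).$$
Let $J$ be independent and uniform on $\{0,\dots,\ell-1\}$. The supervised errors are
$$\eta'_k=\mathrm{err}(g_k;\hat\pi_{k-1},\tau_{k-1}),\qquad \eta_k=\mathrm{err}\big(f_k;c_k,\min\{m,\tau_{k-1}+J\}\big).$$

**Lemma 2 (Postponing the switch).** *For any fixed models, $\mathrm d(\pi_k,p^\star)\le4\ell\sum_{i\le k}\eta_i$.*

*Proof.* The learners $\pi_k$ and $\pi_{k-1}$ differ only in segment $k$, where they use $f_k$ and $p^\star$ respectively. Let $e(D)$ be the conditional expectation of $\mathrm{TV}(f_k(\cdot\mid D,x),p^\star(\cdot\mid D,x))$ given $D$. By coupling (Lemma 6),
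$$\mathrm d(\pi_k,\pi_{k-1})\le\sum_{j=0}^{\ell-1}\mathbb E^{\pi_k}\big[\mathbf 1\{\tau_{k-1}+j<\tau_k\}\,e(D_{\tau_{k-1}+j})\big].$$
The event in the $j$-th term is determined by the history up to round $\tau_{k-1}+j$. On this event, the density of that history under $\pi_k$ relative to $c_k$ is $L_{k,\tau_{k-1}+j}$, which is at most $4$. The sum is therefore at most $4\ell\eta_k$. Induction on $k$ finishes the proof. $\square$

### 3.3 Few segments are needed

Lemma 2 would still hold if every segment had length one. However, a segment is likely to end early only if the posterior moves, and movement of the posterior consumes entropy. For an integer $\iota\ge1$, set
$$B_0=\lceil6+8\ell\log K+8m/\ell\rceil,\qquad B=\min\{m,\iota B_0\},\qquad \sigma=\sum_{k\le B}(\eta_k+\eta'_k).$$
Considering the cases $\log K\le m$ and $\log K>m$ gives $B=O(\iota\sqrt{m\log K})$.

**Lemma 3 (Reaching round $m$).** *For any fixed models,*
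$$\mathbb P^{p^\star}[\tau_B<m]\le2^{-\iota}+32\lambda\ell^2\sigma,\qquad \mathrm d(\hat\pi_B,p^\star)\le2^{-\iota}+40\lambda\ell^2\sigma.$$

The proof is in Appendix C.

**Remark 1.** Lemmas 2 and 3 assume nothing about the prior, the model class or the training method. Any bound on the supervised errors can be inserted, including bounds for infinite or slightly misspecified classes.

## 4 Algorithm and analysis

**Algorithm 1 (Pretraining with replayed covers).** The inputs are the data, $\mathcal F$, $C$, and integers $m,\iota,n_0$. The weights $w_t$ are defined in Assumption 1 below.

1. For $k=1,\dots,B$:
   - set $g_k=\mathrm{Fit}(\hat\pi_{k-1},\tau_{k-1})$;
   - set $f_k=\mathrm{Fit}(c_k,\min\{m,\tau_{k-1}+J\})$, with a new $J$ for each task.
2. Output the learner $\hat\pi$ that follows $\hat\pi_B$ for $m$ rounds. In each later round $t$, it draws $I$ uniformly from $\{0,\dots,m-1\}$ and plays from $\hat\pi_B(\cdot\mid D_I,x_t)$.

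*Replay$(\pi)$.* Start from the empty history $D$. For each logged round $t$, draw $a\sim\pi(\cdot\mid D,x_t)$ and append $(x_t,a,o_t)$ to $D$ with probability $w_t(a,o_t)/C$. Stop and report success when $D$ has length $m$.

*Fit$(\pi,\tau)$.* Run Replay$(\pi)$ on $n_0$ unused tasks. Each success, together with that task's query, gives an example $(D_\tau,x,a^\star)$. Return an $f\in\mathcal F$ that maximizes $\sum\log f(a^\star\mid D_\tau,x)$.

### 4.1 Data assumption and replay

**Assumption 1 (One-round coverage).** For every logged round and every $a\in\mathcal A(x_t)$, the density
$$w_t(a,\cdot)=\frac{dP_M(\cdot\mid x_t,a)}{dQ_t(\cdot\mid x_t)}$$
exists and is at most $C$. Its value at $o_t$ can be computed from the log.

In a contextual bandit with logged action $a_t\sim b_t$, we have $w_t(a,o_t)=\mathbf 1\{a=a_t\}/b_t(a_t\mid x_t)$. The rule $b_t$ may be adaptive and may depend on the task. For a fixed known rule $b$, we can take $\mathcal A(x)=\{a:b(a\mid x)\ge1/C\}$. The requirement is then just that $b$ covers the optimal action of each task.

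In an episodic MDP, a round is an episode, actions and labels are deterministic policies, and $w_t$ is the trajectory importance weight. With $S$ states, $A$ moves and horizon $H$, uniform logs give $C=A^H$ and $\log K=SH\log A$.

**Lemma 4 (Replay).** *Under Assumption 1, Replay$(\pi)$ succeeds with probability $\beta_m$ for every learner $\pi$. Conditional on success, $(M,D_m)$ has law $\mathbb P^\pi$, and the query is a fresh labeled state from $M$.*

The success probability is the same for all tasks and all non-stationary learners. Discarding the failures therefore does not bias the posterior.

### 4.2 Finite-sample guarantee

**Assumption 2 (Realizability).** $p^\star\in\mathcal F$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let $1\le m\le T$ and $0<\varepsilon\le1$, and set*
$$\iota=\Big\lceil\log_2\frac{2T}\varepsilon\Big\rceil,\qquad n_0=\Big\lceil\frac{2(1+\log|\mathcal F|)}{\beta_m}\Big(\frac{160\lambda\ell^2BT}{\varepsilon}\Big)^2\Big\rceil.$$
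*Algorithm 1 makes $2B=O(\iota\sqrt{m\log K})$ fits and uses*
$$n=2Bn_0=\mathrm{poly}(T,\log K,\log|\mathcal F|,1/\varepsilon)/\beta_m$$
*tasks. In expectation over pretraining, $\mathrm d(\hat\pi,p^\star)\le\varepsilon/T$ and*
$$\mathrm{Reg}_T(\hat\pi)\le\frac Tm\,\mathrm{Reg}_m(p^\star)+\varepsilon.$$

A binomial variable is at least the floor of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). For $T\ge C$, the choice $m=\lfloor T/C\rfloor$ thus gives $\beta_m\ge1/2$ and $T/m\le2C$.

**Corollary 1.** *If $T\ge C$, polynomially many tasks give expected regret at most $2C\,\mathrm{Reg}_{\lfloor T/C\rfloor}(p^\star)+\varepsilon$. If $\mathrm{Reg}_t(p^\star)\le\sqrt{\Gamma t}$ for all $t$, the expected regret is at most $\sqrt{2C\Gamma T}+\varepsilon$.*

At the other extreme, $m=T$ gives $1/\beta_m=C^T$, the worst-case distribution ratio.

**Proof sketch of Theorem 1.** Lemma 4 supplies correctly distributed examples, and the next lemma bounds each of the $2B$ supervised errors.

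**Lemma 5 (One fit).** *Under Assumptions 1 and 2, $\hat f=\mathrm{Fit}(\pi,\tau)$ satisfies*
$$\mathbb E\,\mathrm{err}(\hat f;\pi,\tau)\le\sqrt{\frac{2(1+\log|\mathcal F|)}{\beta_mn_0}}.$$

Lemma 3 then controls the first $m$ rounds. Every later round has the average regret of these rounds. Appendix D gives the details.

**Remark 2 (Longer logs).** The length of the logs enters only through $\beta_m$. With logs of length at least $CT$, polynomially many tasks reproduce all $T$ rounds of PS.

**Remark 3 (A single model).** One further call $f=\mathrm{Fit}(\hat\pi_B,I)$ gives a single model that can replace $\hat\pi_B$. Indeed, Lemma 6 applied under PS gives $\mathrm d(f,p^\star)\le m\,[\mathrm{err}(f;\hat\pi_B,I)+\mathrm d(\hat\pi_B,p^\star)]$.

### 4.3 A matching lower bound

A *procedure* is any randomized map from the pretraining data to a rule for acting. It may use unlimited computation and may keep learning at deployment.

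**Theorem 2.** *Let $C,T\ge2$ be integers, $1\le m\le T$ and $0<\Delta\le1$. Consider contextual bandits with uniform logs on $C$ actions. In each of cases (a) and (b) below, there is a finite family of priors, whose posteriors form a class with $\log|\mathcal F|=O(T^2)$, such that:*

- *every prior in the family has $\mathrm{Reg}_t(p^\star)\le\Delta\min\{t/2,2m\}$ for all $t$;*
- *every procedure has expected $T$-round regret at least $\Delta T/8$ for some prior in the family.*

*(a) $n\le1/(4\beta_m)$. In this case the procedure may also be told the entire optimal policy of every pretraining task.*

*(b) $T\ge C\ge6$, $m=\lceil6T/C\rceil$ and $n\le2^m/6$. In this case an outcome contains only the action and a reward in $\{0,\Delta\}$.*

Case (a) forces a factor of at least $T/(16m)$ relative to PS. This matches Theorem 1 up to a constant in regret and a polynomial factor in the number of tasks. Since $\beta_m\le(eT/(Cm))^m$, staying within any fixed constant factor of PS takes $C^{\Omega(T)}$ tasks once $C$ is large enough.

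In case (b) we have $m\le7T/C$, so the factor is at least $C/112$. For $\Gamma\le m$, the choice $\Delta=\sqrt{\Gamma/m}$ gives $\mathrm{Reg}_t(p^\star)\le\sqrt{\Gamma t}$ and a lower bound of $\sqrt{C\Gamma T}/22$. Both parts of Corollary 1 are therefore tight up to constants until $n$ is exponential in $T/C$.

### 4.4 Comparison with related works

**Replay.** Lemma 4 is the rejection-sampling evaluator of Li et al. (2011), Dudík et al. (2012) and Mandel et al. (2016). Sharma and Suggala (2025) use stored rewards to tune bandit hyperparameters across tasks. We use replay to build training inputs. Theorem 2 shows that, in the worst case, no other use of the logs does substantially better.

**Training on the learner's own histories.** Forward training (Ross and Bagnell, 2010) fits one model per step. Combined with replay it would also give a polynomial number of tasks, at the cost of $m$ sequential fits. The covering argument reduces this to $\tilde O(\sqrt m)$.

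The entropy budget in Lemma 3 comes from Russo and Van Roy (2016), and a similar budget underlies parallel sampling (Anari et al., 2024). Batched Thompson sampling (Karbasi et al., 2021) acts with a stale posterior. We use the stale posterior to generate training data, and the deployed learner updates in each of its first $m$ rounds.

**Other objectives.** Dong et al. (2026) and Y. Lin et al. (2026) change the pretraining objective to cope with weak logs. Theorem 1 keeps the DPT loss, and Theorem 2 holds for every objective.

**Limitations.** We need the logging probabilities. In MDPs, $C$ measures coverage of trajectories, and we prove nothing under state-level concentrability. The polynomial in Theorem 1 has not been optimized. Case (a) of Theorem 2 uses outcomes with $O(T)$ bits.

## 5 Conclusion and further work

For episodic tasks with known logging probabilities, the number of tasks needed to come within a factor $T/m$ of posterior sampling is governed by $1/\beta_m$. An exponential cost is unavoidable if we insist on a constant factor. Polynomially many tasks suffice if we accept a factor of order $C$, or of order $\sqrt C$ in a $\sqrt T$ regret bound. We do not know whether fewer than about $\sqrt m$ fits can reproduce posterior sampling for every prior.

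## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $T$, $m$ | log length and deployment horizon; number of imitated rounds |
| $C$, $K$ | one-round coverage; bound on the number of candidate actions |
| $\beta_m$ | $\Pr[\mathrm{Bin}(T,1/C)\ge m]$ |
| $p^\star$, $u$ | posterior sampling; uniform learner |
| $g_k$, $q_k$ | model for the start of segment $k$; its frozen and smoothed output |
| $f_k$, $\tau_k$ | model played in segment $k$; last round of that segment |
| $\hat\pi_k$, $\pi_k$, $c_k$ | learned, switching and covering learners |
| $\eta_k$, $\eta'_k$, $\sigma$ | errors of $f_k$ and $g_k$; sum of all these errors |

## Appendix B: Helper lemmas

**Lemma 6 (Coupling).** *For any learners $\pi$ and $\pi'$,*
$$\mathrm d(\pi,\pi')\le\sum_{t=0}^{m-1}\mathbb E^\pi\,\mathrm{TV}\big(\pi(\cdot\mid D_t,x_{t+1}),\pi'(\cdot\mid D_t,x_{t+1})\big).$$

*Proof.* Use the same task and states in both runs. While the histories agree, couple the actions maximally and give equal actions the same outcome. The probability that the first disagreement occurs in round $t+1$ is at most the $t$-th term. $\square$

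**Lemma 7 (Smoothing).** *Let $p$ and $f$ be distributions on at most $K$ points, let $u$ be uniform, and let $q=(1-\gamma)f+\gamma u$ with $0<\gamma\le1/2$. Then*
$$\mathrm{KL}(p\|q)\le2\gamma+\lambda\,\mathrm{TV}(p,f),\qquad\text{where }\lambda=1+\log(K/\gamma).$$

*Proof.* Put $p'=(1-\gamma)p+\gamma u$, so that $p\le p'/(1-\gamma)$. First,
$$\sum p\log(p/p')\le-\log(1-\gamma)\le2\gamma.$$
Next, $z\log z\le(z-1)(1+\log z)$ for $z\ge1$, and $p'/q\le K/\gamma$. Hence
$$\sum p\log\frac{p'}q\le\frac1{1-\gamma}\sum_{p'>q}p'\log\frac{p'}q\le\frac{\lambda}{1-\gamma}\,\mathrm{TV}(p',q)=\lambda\,\mathrm{TV}(p,f).$$
Add the two bounds. $\square$

## Appendix C: Detailed proofs for Section 3

### C.1 Proof of Lemma 3

Unless stated otherwise, the history is generated by PS. Let $v_k=\Pr[\tau_k<m]$, which is non-increasing in $k$. Every unfinished segment advances by at least one round, so $v_B=0$ if $B=m$. For the first claim we may therefore assume that $B=\iota B_0$.

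Let $(x,a^\star)$ be a fresh labeled state from $M$, and define
$$\Phi_t=\mathbb E[-\log p^\star(a^\star\mid D_t,x)\mid D_t]\in[0,\log K].$$
Conditioning reduces entropy, so $\Phi_t$ is a supermartingale.

**Step 1: divergence from the frozen posterior.** Fix $k$ and let $U=\{\tau_{k-1}<m\}$. For $t\ge\tau_{k-1}$, define
$$\kappa_t=\mathbb E\big[\mathrm{KL}\big(p^\star(\cdot\mid D_t,x)\,\|\,q_k(\cdot\mid x)\big)\mid D_t\big]=\mathbb E[-\log q_k(a^\star\mid x)\mid D_t]-\Phi_t.$$
The kernel $q_k$ is fixed at time $\tau_{k-1}$, so the first term on the right is a bounded martingale from then on. Thus $\kappa_t$ is a nonnegative submartingale. By optional stopping, for each $0\le j<\ell$,
$$\mathbb E\big[\mathbf 1\{\tau_{k-1}+j<\tau_k\}\,\kappa_{\tau_{k-1}+j}\big]\le\mathbb E[\mathbf 1_U\kappa_{\tau_k}]=\mathbb E[\mathbf 1_U\kappa_{\tau_{k-1}}]+\mathbb E[\Phi_{\tau_{k-1}}-\Phi_{\tau_k}].$$

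The learners $\hat\pi_{k-1}$ and $\pi_{k-1}$ coincide through round $\tau_{k-1}$. Lemma 2 therefore gives
$$\mathrm{err}(g_k;p^\star,\tau_{k-1})\le\eta'_k+\mathrm d(\pi_{k-1},p^\star)\le4\ell\sigma.$$
By Lemma 7, $\mathbb E[\mathbf 1_U\kappa_{\tau_{k-1}}]\le2\gamma v_{k-1}+4\lambda\ell\sigma$. Sum over $j$, use $2\gamma\ell=1/4$, and write $\xi=4\lambda\ell^2\sigma$ to obtain
$$\mathbb E\sum_{t=\tau_{k-1}}^{\tau_k-1}\kappa_t\le\frac{v_{k-1}}4+\xi+\ell\,\mathbb E[\Phi_{\tau_{k-1}}-\Phi_{\tau_k}].\tag{1}$$

**Step 2: the probability of an early end.** Condition on a history $D_{\tau_{k-1}}$ in $U$. Let $\mathsf P$ and $\mathsf Q$ be the laws of the next segment, stopped at $\tau_k$, when actions are drawn from $p^\star$ and from $q_k$ respectively. The predictive laws of states and outcomes are the same in both cases. The chain rule gives
$$\mathrm{KL}(\mathsf P\|\mathsf Q)=\mathbb E_{\mathsf P}\sum_{t=\tau_{k-1}}^{\tau_k-1}\kappa_t.$$

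Under $\mathsf Q$, the process $L_{k,t}$ is a nonnegative martingale with mean one. Hence the event $E_k=\{L_{k,\tau_k}>4\}$ has $\mathsf Q(E_k)\le1/4$. Data processing yields $\mathrm{KL}(\mathsf P\|\mathsf Q)\ge\mathsf P(E_k)\log4-\log2$, and so
$$\mathsf P(E_k)\le\tfrac12+\mathrm{KL}(\mathsf P\|\mathsf Q).$$
If $\tau_k<m$, then $U$ holds, and either $E_k$ occurs or the segment has length $\ell$. Averaging and applying (1), we get
$$v_k\le\tfrac34v_{k-1}+\xi+\ell\,\mathbb E[\Phi_{\tau_{k-1}}-\Phi_{\tau_k}]+\Pr[\tau_k-\tau_{k-1}=\ell].\tag{2}$$

**Step 3: summing over segments.** Sum (2) over $k=j+1,\dots,j+B_0$, and let $V$ be the sum of the left sides.

On $\{\tau_j=m\}$, all later segments are empty. On $\{\tau_j<m\}$, the entropy differences telescope to at most $\log K$, and at most $m/\ell$ segments have length $\ell$. Therefore
$$V\le\tfrac34(v_j+V)+B_0\xi+(\ell\log K+m/\ell)\,v_j.$$
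Since $B_0v_{j+B_0}\le V$, the definition of $B_0$ gives
$$v_{j+B_0}\le\frac{3+4\ell\log K+4m/\ell}{B_0}\,v_j+4\xi\le\frac{v_j}2+4\xi.$$
Iterating from $v_0=1$ gives $v_B\le2^{-\iota}+8\xi$, which is the first claim.

**Step 4: removing the switch.** The learners $\hat\pi_B$ and $\pi_B$ differ only if $\tau_B<m$. By Lemma 2,
$$\mathrm d(\hat\pi_B,p^\star)\le\mathbb P^{\pi_B}[\tau_B<m]+\mathrm d(\pi_B,p^\star)\le v_B+8\ell\sigma\le2^{-\iota}+40\lambda\ell^2\sigma.\qquad\square$$

## Appendix D: Detailed proofs for Section 4

### D.1 Proof of Lemma 4

For the analysis, continue the replay with $u$ after $m$ acceptances. Condition on $M$, the query, and all earlier logged rounds and replay randomness. Round $t$ is accepted and produces $(dx,a,do)$ with probability
$$\rho_M(dx)\,\pi(a\mid D,x)\,Q_t(do\mid x)\,\frac{w_t(a,o)}C=\frac1C\,\rho_M(dx)\,\pi(a\mid D,x)\,P_M(do\mid x,a).$$
The acceptance indicators and accepted rounds thus have the law of the following experiment. Toss $T$ independent coins of bias $1/C$, and play one real round with $\pi$ at each head. The coins are independent of the task, the query and the sequence of real rounds. Success means at least $m$ heads, which proves both claims. $\square$

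### D.2 Proof of Lemma 5

This is the standard likelihood argument (e.g., T. Zhang, 2006). By Lemma 4, the label of a successful example has conditional law $p^\star(\cdot\mid D_\tau,x)$. For $f\in\mathcal F$, let
$$H_f=\mathbb E^\pi\sum_a\Big(\sqrt{f(a\mid D_\tau,x)}-\sqrt{p^\star(a\mid D_\tau,x)}\Big)^2.$$
Let $Y_f$ be the product of $\sqrt{f(a^\star\mid D_\tau,x)/p^\star(a^\star\mid D_\tau,x)}$ over the successful tasks. Independence gives
$$\mathbb EY_f=(1-\beta_mH_f/2)^{n_0}\le e^{-n_0\beta_mH_f/2}.$$

Since $p^\star\in\mathcal F$, we have $Y_{\hat f}\ge1$. Markov's inequality and a union bound give $\Pr[H_{\hat f}>y]\le|\mathcal F|e^{-n_0\beta_my/2}$. Integrating this tail,
$$\mathbb EH_{\hat f}\le\frac{2(1+\log|\mathcal F|)}{\beta_mn_0}.$$
Cauchy–Schwarz gives $\mathrm{err}(f;\pi,\tau)\le\sqrt{H_f}$, and Jensen's inequality concludes. $\square$

### D.3 Proof of Theorem 1

Each fit uses new tasks, so Lemma 5 applies conditionally on the earlier fits. With the stated $n_0$,
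$$\mathbb E\sigma\le2B\cdot\frac{\varepsilon}{160\lambda\ell^2BT}=\frac{\varepsilon}{80\lambda\ell^2T}.$$
Lemma 3 then gives $\mathbb E\,\mathrm d(\hat\pi_B,p^\star)\le\varepsilon/T$.

The regret in the first $m$ rounds is a function of $(M,D_m)$ with values in $[0,m]$. Hence
$$\mathrm{Reg}_m(\hat\pi_B)\le\mathrm{Reg}_m(p^\star)+m\,\mathrm d(\hat\pi_B,p^\star).$$
For $t>m$ and $i<m$, the triple $(M,D_i,x_t)$ has the same law as $(M,D_i,x_{i+1})$. Each round after the $m$-th therefore has expected regret $\mathrm{Reg}_m(\hat\pi_B)/m$. It follows that
$$\mathrm{Reg}_T(\hat\pi)=\frac Tm\,\mathrm{Reg}_m(\hat\pi_B)\le\frac Tm\,\mathrm{Reg}_m(p^\star)+T\,\mathrm d(\hat\pi_B,p^\star).$$
Take expectations over pretraining. $\square$

### D.4 Proof of Theorem 2

In both cases the state is uniform on $[2T]$, the actions are $0,\dots,C-1$, and $\mathcal A(x)=\{0,1\}$. A task has an optimal policy $h\in\mathbb F_2^{2T}$ and reward $\Delta\mathbf 1\{a=h(x)\}$. Assumption 1 holds with constant $C$.

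Call a logged round a *hit* if its action is $0$ or $1$. If a log has $2m$ hits, then one of these actions appears at least $m$ times. Thus
$$\Pr[\text{a log has at least }2m\text{ hits}]\le2\beta_m.\tag{3}$$
PS plays only $0$ and $1$. If its posterior probability of $h(x)=1$ is $p$, its conditional regret in that round is $2p(1-p)\Delta\le\Delta/2$.

**Construction for (a).** We use secret sharing (Shamir, 1979). Identify $\mathbb F_2^{2T}$ additively with the field of size $4^T$. The priors are indexed by $\theta\in\mathbb F_2^{2T}$. A task is a uniformly random polynomial $G$ of degree less than $2m$ over this field, and $h=\theta+G(0)$. Playing $0$ or $1$ also reveals a share $(z,G(z))$, where $z$ is a fresh uniform nonzero field element.

PS knows $\theta$, so it knows $h$ after seeing $2m$ distinct shares. Since $4^T-1\ge4m$, each draw before that time is new with probability at least $1/2$. Collecting the shares takes at most $4m$ rounds in expectation. This proves the bound on $\mathrm{Reg}_t(p^\star)$.

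Now draw $\theta$ uniformly, and let $E$ be the event that every log has fewer than $2m$ hits. This event depends only on the logged actions, and (3) gives $\Pr[E]\ge1/2$. The values of $G$ at zero and at fewer than $2m$ distinct nonzero points are independent and uniform. Conditional on $E$, the logs and the complete optimal policies are therefore independent of $\theta$.

**Construction for (b).** The priors are indexed by $\theta\in\mathbb F_2^{2T}$ and $\phi:[2T]\to\mathbb F_2^{3m}$. A task is a uniform vector $y\in\mathbb F_2^{3m}$, and
$$h(x)=\theta(x)+\langle\phi(x),y\rangle.$$
Under PS, the posterior of $y$ is uniform on an affine subspace. A round has positive expected regret only if $h(x)$ is undetermined, and then the reward lowers the dimension by one. There are at most $3m$ such rounds. This proves the bound on $\mathrm{Reg}_t(p^\star)$.

Now draw $\theta$ and $\phi$ independently and uniformly. The data of one task depend on $h$ only through its values on a set $S$, consisting of the query state and the states of the hits. Let $E$ be the event that, for every task, the vectors $\phi(x)$ with $x\in S$ are linearly independent. This event depends only on $\phi$, the states and the logged actions.

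We have $\beta_m\le(e/6)^m\le2^{-m}$, so (3) gives $\Pr[|S|>2m]\le2\cdot2^{-m}$. A collection of at most $2m$ independent uniform vectors in $\mathbb F_2^{3m}$ is linearly dependent with probability at most $2^{-m}$. Therefore $\Pr[E]\ge1-3n2^{-m}\ge1/2$.

On $E$, the revealed values of $h$ are independent fair bits for every $\theta$. So, conditional on $E$, the vector $\theta$ is independent of the data and of $\phi$ jointly.

**Deployment.** In either case, condition on $E$. Give the procedure the test task's $G$ in case (a), or $(\phi,y)$ in case (b). The vector $\theta$ is still uniform given all this information.

The first $t-1$ test rounds depend on $\theta$ only at the states already visited. The state $x_t$ is new with probability at least $1/2$. In that event $h(x_t)$ is a fair bit, and every action has expected regret at least $\Delta/2$. Averaged over the family, the total regret is at least
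$$\Pr[E]\cdot T\cdot\frac12\cdot\frac\Delta2\ge\frac{\Delta T}8.$$
Some prior in the family has at least this regret. Both families have logarithmic size $O(T^2)$, which completes the argument. $\square$
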